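# The Typical Teaching Size: Near-Linear Witnesses for Almost All Programs of a Universal Language

Claude

*Autonomous unpublished manuscript*

**Abstract** The teaching size of a concept is the number of bits of examples that make a shortest-program learner identify it. Experiments suggest that it is comparable to program length, but in the worst case it has no computable bound. We determine its typical value, up to a polylogarithmic factor, for one Turing-complete language. The programs are Turing machines with $k$ states and $k$ work symbols. In each step they read one symbol and print one, possibly idle, over a fixed and sufficiently large alphabet. We prove that almost every program of $n$ bits has a witness set of $O(n\log^4 n)$ bits, made of examples of length $O(\log n)$, that excludes every inequivalent program of at most $n$ bits. A randomized teacher finds this set in polynomial time. Conversely, almost every program needs $(1-o(1))n$ bits. We also show that almost all these machines are minimal, and we count asymptotically the functions they compute.

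**Keywords** Machine Teaching, Teaching Size, Universal Languages, Random Turing Machines, Minimal Programs.

## 1 Introduction

A teacher can convey a program by spelling it out or by showing what it does. Telle, Hernández-Orallo and Ferri (2019) put both options on one scale with the *teaching size*, the number of bits in the smallest example set from which a learner infers the concept. They proved that every total function computable within a fixed time bound can be taught. In experiments with the language P3, they found witnesses about as short as the programs they identify, and usually shorter.

Their theory does not account for this finding. The proof spends one example, of unbounded length, on each of the exponentially many shorter programs. The experiments do not settle the matter either, since they enumerate small witnesses and so meet only concepts that are easy to teach. This leaves a question: *if the program is chosen first, with no bias towards teachable ones, does it have a witness of about its own size?*

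We answer it positively, up to a polylogarithmic factor, for a language of Turing machines. The machines have equally many states and work symbols, and they read and print one symbol per step over a fixed, sufficiently large alphabet. For this language our contributions are:

- Almost all programs of length $n$, and almost all concepts having a program of length at most $n$, have teaching size between $(1-o(1))n$ and $O(n\log^4 n)$. This holds for the three learners of Telle et al., with any time bound that allows the input to be read.
- The witnesses consist of examples of logarithmic length. A randomized polynomial-time teacher finds them for almost all programs.
- Almost every program is the unique shortest program for its function, up to renaming. This gives an asymptotic formula for the number of concepts.
- The maximum and the mean teaching size have no computable bound, so the exceptional programs cannot be dispensed with.

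There are two difficulties. First, a witness must exclude every competitor, including one that imitates the target and first deviates on an astronomically long input. We handle these competitors by counting. If one experiment recovers almost all programs, then the remaining programs are too few to imitate more than a vanishing fraction of the recovered ones. Second, the experiment must recover a table indexed by states and work symbols that it can neither observe nor set. It does so by detecting the steps in which the head stays in place, and using them to steer the machine.

Section 2 gives the framework and the main theorem, and Section 3 reduces it to a reconstruction problem. Sections 4 and 5 solve that problem. Section 6 treats the expected teaching size. Sections 7 and 8 discuss related work and what remains open.

## 2 The General Framework

Logarithms are binary unless a base is shown. We fix an alphabet $B$ of $b$ symbols, where $b$ is a sufficiently large power of two, so a symbol is a block of constantly many bits. Half of the symbols are *stop symbols*. One other symbol, $\sqcup$, is used for padding. Asymptotic notation refers to $k\to\infty$, with constants depending on $b$.

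A *program of size $k$* has states $0,\dots,k-1$ and work symbols $0,\dots,k-1$. Its table assigns to each state $q$, work symbol $a$ and input symbol $i\in B$ a tuple $(q',a',d,o)$. The machine enters state $q'$, writes $a'$, moves its head by $d\in\{-1,0,1\}$ and prints $o\in B$. It starts in state $0$ on a two-way infinite work tape filled with $0$.

On input $x\in B^*$, step $t$ reads the $t$th symbol of $x$, or $\sqcup$ if $t>|x|$. The machine halts after the first step $t\ge |x|$ that prints a stop symbol, and its output is the whole printed word. The *concept* of the program is this partial function from $B^*$ to $B^*$.

The language is Turing-complete in the following sense. Reserve three further non-stop symbols, two for bits and one for idling. For any partial computable $\varphi$ on binary strings, a program can copy its input $x$ to the work tape and compute $\varphi(x)$ while printing idle symbols. It then prints $\varphi(x)$ and a stop symbol. Deleting the idle and stop symbols leaves $\varphi(x)$. Adding unused states or work symbols makes their numbers equal.

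There are $P_k=(3bk^2)^{bk^2}$ programs of size $k$. Their length is
$$n=\lceil\log P_k\rceil=\Theta(k^2\log k).$$
A *renaming* permutes the nonzero states, permutes the nonzero work symbols, and possibly exchanges left and right. There are $R_k=2((k-1)!)^2$ renamings. Programs related by a renaming are *copies* of each other, and have the same concept.

### 2.1 Teaching size

An example set $S$ is a finite set of input/output pairs. Let $\delta(S)$ be its length under an injective binary encoding. We assume that $\delta(S)$ is within constant factors of the number of symbols plus the number of pairs in $S$.

Telle et al. (2019) consider three learners, which break ties lexicographically:

- $\Phi_\ell(S)$ is the shortest program satisfying $S$.
- $\Phi_\ell^f(S)$ is the shortest program satisfying $S$ within a time budget, which is at least $f(|x|)$ on input $x$.
- $\Phi_{\ell\tau}(S)$ is the program satisfying $S$ that minimizes its length plus the logarithm of its total runtime on $S$.

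The teaching sizes $TS_\ell(c)$, $TS_\ell^f(c)$ and $TS_{\ell\tau}(c)$ are the least $\delta(S)$ for which the respective learner returns a program for $c$. We write $TS$ for any of the three, assuming $f(t)\ge t+1$ for all $t$.

Call a pair *prompt* if its input and output are nonempty and have equal length. A set $S$ of prompt pairs *isolates* a program $M$ if $M$ satisfies $S$, and every program no longer than $M$ that satisfies $S$ is a copy of $M$.

Every program satisfying a prompt pair $\langle x,y\rangle$ runs for exactly $|x|$ steps on $x$. Hence all three learners return a copy of $M$ on an isolating set, however they break ties.

**Theorem 1** *Let $b$ be a sufficiently large power of two. In the language above, let $n$ be the length of the programs of size $k$.*

*(a) A fraction $1-o(1)$ of the programs of size $k$ are isolated by a set $S$ with $\delta(S)=O(n\log^4 n)$ whose examples have length $O(\log n)$. A randomized polynomial-time teacher, given a uniformly random program of size $k$, finds such a set with probability $1-o(1)$.*

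*(b) The number of concepts having a program of size at most $k$ is*
$$(1+o(1))\,\frac{(3bk^2)^{bk^2}}{2\,((k-1)!)^2}.$$

*(c) For a fraction $1-o(1)$ of these concepts, and for the concepts of a fraction $1-o(1)$ of the programs of size $k$,*
$$n-3k\log k\ \le\ TS(c)\ \le\ O(n\log^4 n).$$

Note that $k\log k=O(\sqrt{n\log n})$.

## 3 From reconstruction to teaching

A *query* is a nonempty word $x$. Its answer is the symbol printed at step $|x|$ on input $x$. We write w.h.p. for "with probability $1-o(1)$". The next theorem is proved in Sections 4 and 5.

**Theorem 2** *Let $b$ be a sufficiently large power of two, and let $M$ be a uniformly random program of size $k$.*

*(a) A randomized polynomial-time algorithm, given $k$, asks $O(k^2\log^4 k)$ queries of length $O(\log k)$ and w.h.p. returns a copy of $M$.*

*(b) W.h.p. every word has an extension by $O(\log\log k)$ symbols whose answer is a stop symbol.*

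**Proof of Theorem 1** Put $Q=P_k/R_k$, and call the set of copies of a program a *class*. We first count the classes of size-$k$ programs.

A renaming that moves $j\ge2$ states and symbols in total moves at least $jk/2$ pairs $(q,a)$. It therefore has at most $k^2-jk/4$ cycles on these pairs. A table that it fixes is determined by its values at one pair in each cycle, so it fixes at most a fraction $(3bk^2)^{-bjk/4}$ of the tables. There are at most $2(2k)^j$ such renamings. The pure exchange of left and right fixes a fraction $3^{-bk^2}$. These fractions sum to $o(1)$, so by Burnside's lemma there are $(1+o(1))Q$ classes.

Fix the random choices of the algorithm. Every program, of any size, now has a *transcript* of queries and answers, and copies have the same transcript. Call a program of size $k$ *recovered* if the algorithm returns a copy of it and it has the property in Theorem 2(b). Let $\eta$ be the fraction of programs that are not recovered.

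A class has at most $R_k$ members, so at least $(1-\eta)Q$ classes are recovered. Hence at most $(\eta+o(1))Q$ are not. The programs of size less than $k$ number at most $2P_{k-1}=o(Q)$, because $P_k/P_{k-1}\ge k^{2b(2k-1)}$ and $R_k\le2k^{2k}$.

Distinct recovered classes have distinct transcripts. Discard each recovered class that shares its transcript with an unrecovered class or with a program of smaller size. This discards at most $(\eta+o(1))Q$ classes. At least $(1-2\eta-o(1))Q$ recovered classes remain, and they contain at least $(1-2\eta-o(1))P_k$ programs.

Let $M$ belong to a remaining class. For each query $x$ in its transcript, the teacher searches for an extension $x'$ as in Theorem 2(b) and puts $\langle x',M(x')\rangle$ in $S$. This pair is prompt, and the answer to $x$ is the $|x|$th symbol of its output. Any program satisfying $S$ therefore has the transcript of $M$. If its size is at most $k$, it is a copy of $M$. Thus $S$ isolates $M$, and
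$$\delta(S)=O(k^2\log^5k)=O(n\log^4n).$$
The mean of $\eta$ over the random choices is $o(1)$, which proves (a).

Now fix random choices with $\eta=o(1)$. The remaining classes have distinct concepts, since their members are isolated. The number of concepts is at most the number of classes plus the number of smaller programs. This proves (b) and the upper bound in (c).

For the lower bound, fewer than $2^{s+1}$ example sets have $\delta(S)\le s$, and each teaches at most one concept. For $s=n-3k\log k$ this number is $o(Q)$. So only $o(Q)$ remaining classes, containing $o(P_k)$ programs, violate the bound. ∎

## 4 The structure of a random program

Let $M$ be a uniformly random program of size $k$. A *row* is a pair $(q,a)$, and there are $N=k^2$ rows. Each row has $b$ *entries*, one for each input symbol. All entries are independent and uniform.

An entry $(q',a',d,o)$ has *target* $(q',a')$ and *direction* $d$. It is a *stay* if $d=0$, and *moving* otherwise. The *label* of a row is the list of the $b$ symbols that its entries print. A *line* consists of the rows with a given state, and a *column* of those with a given work symbol.

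A *configuration* $C$ is a state together with arbitrary tape contents, indexed relative to the head. Its state and scanned symbol form $\operatorname{row}(C)$. We write $Cz$ for the configuration after reading the word $z$. A word $x$ also denotes the configuration that it reaches from the start.

### 4.1 The graph of stays

Let $G$ be the directed multigraph on the rows in which each stay is an edge from its row to its target. A nonempty subgraph is *dense* if all its in-degrees and out-degrees are at least $b/4$. A union of dense subgraphs is dense.

A row is *ordinary* if each of the three directions occurs in at least $0.3b$ of its entries and its label contains a stop symbol. For a set $X$ of rows, let $K_X$ be the set of rows of the largest dense subgraph on the ordinary rows outside $X$, or the empty set if there is none. Put $K=K_\emptyset$, so that $K_X\subseteq K$.

**Lemma 1** *There is an absolute constant $\gamma>0$ such that, with $\varepsilon=e^{-\gamma b}$, the following hold w.h.p.*

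*(a) Every dense subgraph is strongly connected with diameter at most $30\log k$. Within it, each row reaches at least $k^{1.1}$ rows in at most $1.5\log_b k$ steps.*

*(b) $|K_X|\ge(1-\varepsilon)N$ whenever $|X|\le\log^3k$.*

**Proof** We first show that w.h.p. every set of $j=uN$ rows spans at most
$$bj\,(u/3+1/60)\tag{1}$$
edges. The number of edges is binomial with parameters $bj$ and $u/3$. For $u\ge10^{-4}$, Hoeffding's inequality bounds the failure probability by $e^{-bj/1800}$. For smaller $u$ it is at most $(20eu)^{bj/60}\le(u/e)^{bj/120}$. Both bounds are at most $(u/e)^{2j}$ for large $b$. There are at most $(e/u)^j$ sets, and $\sum_{j=1}^N(j/eN)^j=o(1)$.

Also, w.h.p. every set of $j\le N^{0.6}$ rows spans at most $2j$ edges. Indeed,
$$\binom Nj\binom{bj}{2j}(j/N)^{2j}\le(e^3b^2j/N)^j,$$
and these terms sum to $o(1)$.

(a) Let $U\subseteq U'$ be consecutive forward balls in a dense subgraph. Then $U'$ spans at least $b|U|/4$ edges. If $|U|\le N/2$ and $|U'|\le1.1|U|$, this is more than $b|U'|/5$, contradicting (1). So the ball of radius $15\log k$ has more than $N/2$ rows. The same holds for backward balls, which gives the diameter. While $|U'|\le N^{0.6}$, the second edge bound gives $|U'|\ge(b/8)|U|\ge b^{3/4}|U|$. This proves the other claim.

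(b) Call a row deficient if it is not ordinary or has in-degree less than $0.3b$. By Chernoff bounds, this has probability at most $\varepsilon/4$ for a suitable $\gamma$. Changing one entry affects at most three rows. By the bounded differences inequality, w.h.p. the deficient rows and any admissible $X$ together have at most $\varepsilon N/3$ rows.

Remove these rows. Then repeatedly remove a row whose remaining in-degree or out-degree is less than $b/4$. Each row removed in this second stage has more than $b/20$ edges joining it to rows removed earlier. If the number of removed rows reached $j=\lfloor\varepsilon N\rfloor$, they would span more than $bj/40$ edges, contradicting (1). So the process stops earlier and leaves a dense subgraph. ∎

**Lemma 2** *Suppose that a procedure adaptively reveals the entries of at most $\log^3k$ rows, and then names $j$ distinct unrevealed rows. The probability that Lemma 1(b) holds and none of the named rows is in $K$ is at most $\varepsilon^j$.*

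**Proof** Condition on the revealed set $X$ and its entries. The other entries remain independent and uniform, and they determine $K_X$. Their distribution is invariant under any permutation of the rows outside $X$, applied both to rows and to targets. Given its size, $K_X$ is therefore a uniform subset of the rows outside $X$. If that size is at least $(1-\varepsilon)N$, it misses all named rows with probability at most $\varepsilon^j$. ∎

### 4.2 Recognizing a row

Let $D$ be the least integer with $m=(b/8)^D\ge\log^{3/2}k$. Then $D=O(\log\log k)$. Since $b/8\ge b^{3/4}$, we also have $b^D=O(\log^2k)$.

The *children* of a word are its extensions by one symbol. A *bush* is a nonempty prefix-closed set of words of length at most $D$ that contains at least $b/4$ children of each of its words shorter than $D$.

Write $C\approx C'$ if there is a bush such that $\operatorname{row}(Cz)$ and $\operatorname{row}(C'z)$ have equal labels for every $z$ in it. Clearly $C\approx C$. Following the edges of a dense subgraph never moves the head, so
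$$C\approx C'\quad\text{if }C\text{ and }C'\text{ have the same row and it lies in a dense subgraph.}\tag{2}$$
We need a converse that holds for all tape contents. The first step is to find many distinct rows in any bush.

**Lemma 3** *W.h.p. the following holds for every bush $Z$ and every list of one or two configurations with distinct rows. There is a prefix-closed $Y\subseteq Z$, with exactly $(b/8)^j$ words of each length $j\le D$, such that the rows $\operatorname{row}(Cz)$, for $z\in Y$ and $C$ in the list, are all distinct. Moreover, all but at most $26m$ of the children of its words of length $D$ can be added to $Y$ together while keeping these rows distinct.*

**Proof** Reveal the entries of $r\le\log^3k$ given rows in order. Each repeats an earlier target state with probability at most $br/k$. The probability that some set of $r$ rows has $3r$ repetitions is thus at most $k^{2r}2^{br}(br/k)^{3r}$. These terms sum to $o(1)$, so assume that no such set exists.

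Suppose that $Y$ is built up to length $j$, and let $h=(b/8)^j$. It involves at most $4h$ rows. Among their entries, at most $24h$ share a target state with another one. At most two of the other entries have as target state the state of a listed configuration.

Discard every child of a word of length $j$ whose last step uses one of these entries, from either configuration. The rows are distinct, so at most $26h$ children are discarded. The other children reach states that differ from each other and from all states reached so far. If $j<D$, at least $bh/4-26h\ge bh/8$ of them lie in $Z$, and we continue. For $j=D$ we obtain the last claim. ∎

**Lemma 4** *W.h.p. the following hold for all configurations $C,C'$.*

*(a) If $C\approx C'$, then $\operatorname{row}(C)=\operatorname{row}(C')$.*

*(b) Every bush contains a word $z$ such that $\operatorname{row}(Cz)\in K$, and $\operatorname{row}(Czi)\in K$ for all but at most $b/20$ symbols $i$.*

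**Proof** Only cells within distance $D+1$ of the head matter. So there are $k^{O(D)}=e^{o(m)}$ configurations or pairs to consider. There are at most $(eb)^h$ prefix-closed sets of $h$ words, by the standard count of $b$-ary trees.

(a) Given a counterexample, Lemma 3 yields a set $Y$ of $h\in[m,2m]$ words whose $2h$ rows are distinct and have equal labels in pairs. Fix $C,C',Y$, and reveal these rows in order of word length. Each pair of rows is determined by what has already been revealed. Two distinct unrevealed rows have equal labels with probability $b^{-b}$. The union bound is
$$e^{o(m)}\sum_{h\ge m}(eb\cdot b^{-b})^h=o(1).$$

(b) Given a counterexample, apply Lemma 3 to $C$ alone, and consider the $m$ words of length $D$ in $Y$. Mark each one whose row is outside $K$. Each of the others has more than $b/20$ children with rows outside $K$. If Lemma 3 permits one of these children, add it to $Y$ and mark it. This fails for at most $26m/(b/20)\le m/2$ words.

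We obtain a prefix-closed set of at most $3m$ words with distinct rows. It has at least $m/2$ marked leaves, all with rows outside $K$. For a fixed configuration and a fixed marked set, revealing the rows of the unmarked words determines those of the marked ones. Lemma 2 applies, and the union bound is
$$e^{o(m)}(2eb)^{3m}e^{-\gamma bm/2}=o(1)$$
for large $b$. ∎

The label of every row of $K$ contains a stop symbol. Hence Lemma 4(b) proves Theorem 2(b).

### 4.3 Moving entries

For $d=\pm1$, let $T_d$ be the set of targets of the entries of direction $d$ in rows of $K$. Call two configurations *separated* if they have the same row, different symbols immediately left of the head, and different symbols immediately right of it.

**Lemma 5** *The following hold w.h.p.*

*(a) Each of $K$, $T_{-1}$ and $T_1$ contains at least $0.99k$ rows of every line and every column. No work symbol is written by more than $2bk$ entries.*

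*(b) Some two words of length at most $1.6\log_bk$ are separated and have their row in $K$.*

**Proof** The directions, the labels and the targets of stays determine $K$. Given these data, the targets of moving entries are independent and uniform.

(a) By Lemma 1(b), at least $0.29bN$ such targets contribute to each $T_d$. So w.h.p. all three sets have at least $0.995N$ rows. The distribution of each set is invariant under all permutations of the rows, so it is uniform given its size. Hoeffding's inequality for sampling without replacement, with a union bound over lines and columns, gives the first claim. The second is a Chernoff bound with mean $bk$.

(b) We first find a short word whose row is in $K$ and whose tape is $0$ everywhere right of the head. Feed one fixed symbol $\lfloor\log\log k\rfloor$ times, revealing each row met. W.h.p. all revealed entries have distinct nonzero target states. Until this fails, every row met is new, so the head follows a lazy simple random walk.

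The number of times this walk reaches a new rightmost cell tends to infinity in probability. At each such time, the entry for a second fixed symbol is a stay with probability $1/3$, independently. These stays lead to distinct unrevealed rows, with only $0$ right of the head. By Lemma 2, w.h.p. one of these rows is in $K$. This gives the desired word $x_+$, of length at most $\log\log k+1$. Symmetrically there is a word $x_-$ with only $0$ left of the head.

Fix a row $r\in K$, a direction $d=\pm1$ and a state $q$. By Lemma 1(a), $r$ reaches $k^{1.1}$ ordinary rows by at most $1.5\log_bk$ stays. The conditional probability that none of them has an entry of direction $d$ with target $(q,a)$ for some $a\ne0$ is at most $\exp(-k^{0.1}/2)$. So w.h.p. such an entry exists for all $r,d,q$.

By (a), choose $q$ with $(q,0)\in K$. Extend $x_+$ by stays and such an entry to the right. Extend $x_-$ by stays and such an entry to the left. Both words now have row $(q,0)$. The first has a nonzero left neighbour and a zero right neighbour, and the second has the reverse. ∎

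## 5 Reconstructing a program

**Proof of Theorem 2(a)** Assume the conclusions of Lemmas 1, 4 and 5. On any program, the algorithm gives up if a step cannot be completed within its stated bounds.

To *probe* a word $x$ is to query all words $xz$ with $1\le|z|\le D+1$. This takes $O(\log^2k)$ queries. The probes of $x$ and $y$ decide whether $x\approx y$, by recursion from the leaves of the tree of continuations.

**Step 1: finding a separated pair.** For a pair $(x,y)$, say that $z$ *survives* if $xz'\approx yz'$ for every prefix $z'$ of $z$, including the empty word and $z$ itself. By Lemma 4(a), the two runs along a surviving word have equal rows throughout.

If $x,y$ are separated, a surviving word uses only stays, since the first move would expose different symbols. Conversely, by (2), a surviving word followed by a stay into a dense subgraph survives.

Call $(x,y)$ a *seed* if there is a bush of surviving words, each having at most $b/2$ surviving children. Probes can test this. The pair in Lemma 5(b) is a seed, because the paths in $K$ supply a bush and an ordinary row has at most $0.4b$ stays.

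We claim that every seed is separated. Its two rows are equal, so suppose that the tapes also agree at a cell adjacent to the head. This remains true along every surviving word. A stay preserves it, and after a move the tapes agree at the cell just left.

Apply Lemma 4(b) to $x$ and the bush of the seed, obtaining a word $z$. The row of $xz$ is ordinary. So at least $0.6b$ symbols $i$ either stay or move onto an agreeing cell, and for these $\operatorname{row}(xzi)=\operatorname{row}(yzi)$. For at least $0.55b$ of them this row is in $K$, and then $zi$ survives by (2). This contradicts the bound $b/2$ and proves the claim.

The algorithm probes all words of length at most $1.6\log_bk+D+1$ and selects a seed $(x,y)$. By Lemma 4(b), some surviving word of length at most $D$ leads it into $K$.

**Step 2: mapping the stays.** For surviving $z$, the configurations $xz$ and $yz$ are determined by their row, since the head has not moved. In particular, for surviving $z,z'$ we have $xz\approx xz'$ exactly when their rows are equal.

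We can therefore perform a breadth-first search along surviving words, keeping one representative word for each row. We expand every row found within depth $D+30\log k$. This uses $O(N)$ probes and records a subgraph of $G$. By Lemma 1(a), it includes $K$ and all edges within $K$.

Let $H$ be the largest dense subgraph of the recorded graph. Then $K\subseteq H$. By (2), every stay between rows of $H$ is an edge of $H$. We do not yet know the states and symbols of these rows, but we have two operations.

- *Locate.* Given a word, compare its probe with those of the representatives. By (2) and Lemma 4(a), this tells whether its row is in $H$ and, if so, which row it is.
- *Steer.* Given a word located in $H$, append at most $30\log k$ symbols to reach any chosen row of $H$ without moving the head.

Extend $x$ by a surviving word so that its row is in $H$. Let $t_j$ be the symbol in cell $j$ of this configuration, with the head at cell $0$.

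For entries $e_1,\dots,e_r$ in rows of $H$, define the word $[e_1,\dots,e_r]$ as follows. Start from $x$. For each $e_j$ in turn, locate, steer to the row of $e_j$, and append its input symbol. This is defined provided that each of $e_1,\dots,e_{r-1}$ leaves the machine in a row of $H$.

Call an entry $e$ in a row of $H$ *usable* if it is not an edge of $H$ and $\operatorname{row}([e])\in H$. One probe tests this. Every usable entry is moving.

**Step 3: naming the states and symbols.** Form a set $E$ by taking each entry in a row of $H$ independently with probability $10\ln k/k$. W.h.p. $|E|=O(k\log k)$ and, for each $d=\pm1$:

1. $E$ contains more than $2bk$ usable entries of direction $d$.
2. For every state $q$, it contains an entry of direction $d$ with target state $q$.
3. For every symbol $a$, it contains an entry of direction $d$ with a target $(q,a)$ such that $(q,t_d)$ and $(q,t_{2d})$ are in $K$. Such an entry is usable.

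Indeed, Lemma 5(a) supplies at least $0.98N$ candidates for item 1, and at least $0.97k$ for each requirement in items 2 and 3. Chernoff and union bounds finish the verification.

Locate $[e,e']$ for all usable $e\in E$ and all $e'\in E$. Suppose that $e$ has direction $d$ and writes $a$, and that $e'$ has target state $q$. Then
$$\operatorname{row}([e,e'])=\begin{cases}(q,a)&\text{if }e'\text{ has direction }-d,\\ (q,t_{2d})&\text{if }e'\text{ has direction }d,\\ \text{the target of }e'&\text{if }e'\text{ is a stay.}\end{cases}\tag{3}$$
Join $e$ and $e'$ if this row is in $H$ and equals $\operatorname{row}([\tilde e,e'])$ for at most $2bk$ usable $\tilde e\in E$.

In the last two cases of (3), all usable entries of direction $d$ give the same row. By item 1, joined entries therefore have opposite directions. In the first case, suppose that $(q,a)\in H$ and $a\ne t_{-2d}$. Then only entries writing $a$ give this row, so $e$ and $e'$ are joined by Lemma 5(a).

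Any two entries of $E$ of direction $-d$ have a common neighbour. To see this, let $q,q'$ be their target states, choose $a\ne t_{-2d}$ with $(q,a),(q',a)\in K$, and use item 3. The joins thus form a connected bipartite graph on exactly the moving entries of $E$, and its sides are the two directions. We call either side left. At worst we reconstruct the mirror image of $M$.

Now use the first case of (3) for all pairs of opposite direction. With $e'$ fixed, the rows located in $H$ are exactly the rows of $H$ in the line of its target state, by item 3. With $e$ fixed, they are exactly the rows of $H$ in the column of the symbol it writes, by item 2. Every line and every column arises in this way, and each meets $H$.

We use these sets as names for the states and symbols. We then know both coordinates of every row of $H$, the target state of every moving entry of $E$, and the symbol written by every usable entry of $E$.

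**Step 4: reading all moving entries.** Choose a random set $\Lambda$ of $\lceil\log k\rceil$ symbols and a random set $\Pi$ of $\lceil\log k\rceil$ states. By Lemma 5(a) and a union bound, w.h.p.:

- for every $q$, at least two $u\in\Lambda$ satisfy $(q,u)\in K$;
- for every $a$, some $p\in\Pi$ satisfies $(p,a)\in K$;
- for all $q,q'$, some $u\in\Lambda$ satisfies $(q,u),(q',u)\in T_1$.

For each symbol $a$, choose a usable left-moving entry $e_a\in E$ that writes $a$ and has $\operatorname{row}([e_a,e_a])\in H$. Item 3 provides one. It leads into $H$ whether it moves onto $t_{-1}$ or onto $t_{-2}$. For each state $q$, choose a left-moving entry $l_q\in E$ and a right-moving entry $r_q\in E$ with target state $q$.

The word $[e_u,e_a,r_q]$ writes $u$ in cell $0$, writes $a$ in cell $-1$, and comes back from cell $-2$ in state $q$. Its row is $(q,a)$, whether or not this row is in $H$. The right neighbour of the head is $u$, and the left neighbour does not depend on $u$.

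To examine the entry of $(q,a)$ for the input symbol $i$, locate $[e_u,e_a,r_q]\,i$ for every $u\in\Lambda$. If the entry does not move right, the resulting row is independent of $u$. If it moves right with target $(q',a')$, the row is $(q',u)$, and we see at least two different rows of $H$. So we recognize this case and learn $q'$.

From one of these words located in $H$, steer and apply $l_p$, separately for each $p\in\Pi$. The resulting row is $(p,a')$. It is in $H$ for some $p$, which reveals $a'$.

The mirrored procedure reads all left-moving entries. The remaining entries are stays. The printed symbol of every entry is obtained by querying one word $[e_u,e_a,r_q]\,i$.

**Step 5: reading all stays.** For each state $q$ and each $u\in\Lambda$, choose a right-moving entry $r_{q,u}$ with target $(q,u)$ in a row of $H$, if one exists. Step 4 has found all such entries. Put
$$w_u(q,a)=[e_a,r_{q,u}].$$
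This word has row $(q,a)$ at cell $0$, the symbol $u$ in cell $-1$, and $t_j$ in every other cell $j$. Probe all these words and their children.

Suppose that the entry of $(q,a)$ for $i$ is a stay with target $(q',a')$. For some $u\in\Lambda$, both $r_{q,u}$ and $r_{q',u}$ exist. The words $w_u(q,a)\,i$ and $w_u(q',a')$ then reach the same configuration, so they are related by $\approx$. By Lemma 4(a), no comparison with a different row succeeds. This identifies the target.

**Step 6: finding the start.** The table is now known. For each $(q,a)$, simulate it from state $q$ on a tape filled with $a$, and compare the result with the probe of the empty word. By Lemma 4(a), exactly one pair passes the test $\approx$. Give that state and that symbol the name $0$. The result is a copy of $M$.

Step 3 uses $O(|E|^2)=O(k^2\log^2k)$ probes, and every other step uses $O(k^2\log k)$. Each probed word has length $O(\log k)$, since it involves at most four steering paths. There are $O(k^2\log^4k)$ queries in total, and all computations take polynomial time. ∎

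## 6 Sampling prior and expected teaching size

Telle et al. bound the expected teaching size by sampling concepts with probabilities that decay along their teaching book, which lists programs in order of witness size. Theorem 1 needs no such preference. Under the uniform prior on the concepts of size at most $k$, the teaching size is near-linear with probability tending to one. In particular, the book truncated at witness size $O(n\log^4n)$ already contains almost all of these concepts.

There is no corresponding bound on the mean.

**Proposition 1** *In the language of Section 2, neither the maximum nor the mean of $TS(c)$ over the concepts having a program of size at most $k$ is bounded by a computable function of $k$.*

**Proof** Let $s_1,s_2$ be distinct stop symbols. Given a Turing machine $A$, construct a program that ignores the input symbols and simulates $A$ on an empty tape. It prints $s_1$ in each step until $A$ has halted, and $s_2$ afterwards. Its concept $c_A$ is total, and every program for $c_A$ halts within $|x|+1$ steps on input $x$.

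Suppose that $A$ halts after $t\ge1$ steps. No program of size one computes $c_A$, since such a program prints a function of the current input symbol. But the program of size one that always prints $s_1$ agrees with $c_A$ on all inputs shorter than $t$, with the same runtime. Every witness for $c_A$ therefore contains an input of length at least $t$.

A computable bound on the maximum would thus decide the halting problem. The mean is at least the maximum divided by $P_1+\dots+P_k$, so it has no computable bound either. ∎

## 7 Related Work

Kushilevitz et al. (1996) bound the average teaching dimension of a finite Boolean class $C$ by $O(\sqrt{|C|})$. Hernández-Orallo and Telle (2018) apply this to universal languages and obtain a finite expectation under a rapidly decaying prior. For programs of a given length, that bound is exponential and does not control the length of the examples. Polynomial averages are known for restricted classes such as DNF formulas (Lee et al., 2007). To our knowledge, no published result bounds the teaching size of almost all programs in a language of Turing machines, even polynomially.

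Our closest antecedents concern finite automata. Korshunov (1966, 1967) and Trakhtenbrot and Barzdin (1973) studied the number of minimal automata and showed that typical automata are determined by short experiments. Bassino et al. (2012) give the asymptotic proportion of minimal automata. Recognizing a state by a shallow tree of outputs belongs to this tradition and is central to Freund et al. (1997). Exploring an automaton through representative words is familiar from Angluin (1987). Recently, Cheng (2026) learned random automata from passively drawn labelled words.

In all these settings the state determines the future behaviour. For a Turing machine it also depends on the tape, and queries of logarithmic length already reach many more configurations than the table has entries. Our test $\approx$ and the separated pairs serve to remove this dependence.

Goldman and Mathias (1996) turned transcripts of query algorithms into teaching sets for a learner designed to read them. Our counting argument shows that, for almost all programs, the transcript also suffices for a learner that merely prefers short programs. The removal argument in Lemma 1 is standard for random graphs; see, for example, Alon and Kahale (1997).

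On the negative side, Papazov and Flammarion (2025) rule out computable or polynomial-size characteristic sets for the class of linear-time functions. Proposition 1 is an instance of the same known obstacle. That an undecidable problem may be easy for almost all machines was shown by Hamkins and Miasnikov (2006) for halting on a one-way tape. There a typical machine soon falls off the tape. Here every entry of a typical table affects the function computed.

## 8 Conclusions

We have exhibited a Turing-complete language in which teaching by examples costs, for almost every concept, within a polylogarithmic factor of sending the program. The examples are short, the teacher is efficient, and the learner needs only a preference for short programs. This establishes, in a weaker quantitative form and for a different language, the relation between witness size and program length that Telle et al. observed. The lower bound also limits that observation, since here examples can typically save only a vanishing fraction of the program length.

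Our proof uses a large constant input/output alphabet, one printed symbol per step, and equally many states and work symbols. It makes no claim about P3 or about arbitrary universal languages. We leave open whether the result holds for machines that read a single bit per step, and whether the typical teaching size is $\Theta(n)$.
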